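\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Universal Distributed Encoding for Every Inference Task via Exact Simulation of Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $K$ nodes that observe different components of $N$ i.i.d.\ samples and communicate with a center node holding side information. We ask whether one encoder, fixed before the task and the model are known, can compete with every interactive protocol designed for them. For finite alphabets and probabilities bounded away from zero, the answer is yes. The transcript of any $B$-bit protocol can be generated, with exactly the right distribution, from the local histograms and an expected $O(B+\log N)$ additional raw samples. One encoder therefore matches every $B$-bit protocol for every prior, side information and loss. The number of samples is optimal in order once $B$ exceeds a multiple of $\log N$, and no weak-dependence assumption is needed. The proof combines complex hypercontractivity with a new Bernoulli factory. Under weak dependence of order $\epsilon$ with $N=o(\epsilon^{-4})$, we further show that the H-score features of Yuan, Tang and Huang are asymptotically as informative as any protocol with $o(\epsilon^{-2})$ bits, and that this threshold is sharp.
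\end{abstract}

\section{Introduction}
In a sensing network, the edge nodes see different components of each observation and can forward only a small part of what they see. Their encoders are often fixed long before the center node knows what it will be asked, or what side information it will have. Classical multiterminal inference \cite{AC,HA} instead tailors the encoders to one model and one task. The basic question is how much a universal design must lose against such tailored ones.

Building on \cite{XH}, Yuan, Tang and Huang \cite{YTH} split the dependence between the observations and the latent variables into Markov-additive, conditional-additive and interaction components. The modes of the second component, learned by a nested H-score, are optimal for all tasks at once. This guarantee has two limitations. First, it holds to leading order under weak dependence. Second, the competitors are other block averages. A general protocol can use vector quantization, binning and many rounds of feedback, and it can learn about the interaction component.

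Less is known about general protocols. Local histograms are the basis of zero-rate inference \cite{AH,HA}. They attain the optimal zero-rate testing exponent for positive distributions \cite{SP}, while the finer analysis of \cite{Wat} assumes permutation-invariant encoders. For a symmetric binary or Gaussian pair, Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} proved that $B$ interactive bits carry $O(B)$ Fisher information about the correlation; see also \cite{GSTW}. Each of these results controls one figure of merit. Lifting theorems \cite{GPW} approximately reproduce a whole transcript from few queries, even for non-i.i.d.\ inputs, but their alphabets grow with $N$. Universality has also been studied when each node holds complete samples \cite{ACT}, and for a single encoder serving a function class \cite{Hu}.

In this paper, we show that a universal design loses nothing in risk and, beyond $O(\log N)$ bits, only a constant factor in communication. Each node sends its histogram and then streams uncoded symbols until the center node stops it. Theorem~\ref{thm:main} states that, for any $B$-bit protocol, an expected $O(B+\log N)$ streamed samples suffice to draw a transcript from its exact law, although the data distribution is unknown. Exactness matters, because a simulation error can swamp a mean-squared error (MSE) of order $1/N$ or a small error probability. To our knowledge the result is new even for two nodes observing bits. Theorem~\ref{thm:weak} then identifies the communication budget up to which the features of \cite{YTH} alone suffice.

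Two known tools enter the proof. The first is Beckner's complex hypercontractivity \cite{Bec}. Chang, Li, Wang and Wang \cite[Lemma 3.1]{CLWW} recently used it to prove a level-2 inequality on the uniform cube. Our Lemma~\ref{lem:rect} combines their argument with a change of reference distribution similar to the correlation shift of \cite{HLPS}. The second is Huber's linear Bernoulli factory \cite{Hub}, which continues the line of \cite{KO,NP}. The main new steps are a two-sided Gaussian envelope for all transcript probabilities (Lemma~\ref{lem:env}) and a factory that runs with a random safety margin (Lemma~\ref{lem:coin}). Together they give zero error at linear cost.

\section{System Model and Preliminaries}
\subsection{System Model}
Let $\cX=\cX^{(1)}\times\cdots\times\cX^{(K)}$, where $K\ge2$ and each factor is finite with at least two elements, and put $n=|\cX|$. For $\eta>0$, let $\cP_\eta$ be the set of distributions on $\cX$ whose entries are all at least $\eta$. The samples $X_1,X_2,\dots$ are i.i.d.\ from an unknown $P\in\cP_\eta$, and node $k$ sees the components $X_i^{(k)}$. In the model of \cite{YTH}, $P=P_{X|S=s,Y=y}$, where $Y$ is a latent parameter and $S$ is the side information of the center node.

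A \emph{$B$-bit protocol} acts on $X_1,\dots,X_N$. The nodes and the center node write at most $B$ bits in total on a common board, in any number of rounds, using public and private randomness. The board and the public randomness determine who writes next and when the protocol ends. Together they form the \emph{transcript} $M$. We allow the protocol to depend on $S$, as if every node knew it. Once $S$ and all randomness are fixed, the transcripts partition $\cX^N$ into at most $2^B$ nonempty \emph{rectangles} $R=R^{(1)}\times\cdots\times R^{(K)}$, with $R^{(k)}\subseteq(\cX^{(k)})^N$.

In the \emph{universal encoder}, node $k$ first sends the empirical distribution $U^{(k)}$ of $X^{(k)}_1,\dots,X^{(k)}_N$, which is the block average of its one-hot features. It then sends $X^{(k)}_{N+1},X^{(k)}_{N+2},\dots$ until the center node stops all nodes, after $\nu$ samples. We write $U=(U^{(1)},\dots,U^{(K)})$. The total cost is $O(\log N+\nu)$ bits. Each event $\cT_\mu=\{U=\mu\}$ is a rectangle.

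Throughout, $N\ge2$, $B\ge1$ and $L=B+\ln N$. The letters $c,C$ denote positive constants that depend only on the alphabets and $\eta$. Unnumbered constants may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\TV$ for total variation distance.

\subsection{Additive and Interaction Spaces}
The \emph{additive space} $\cA\subset\R^\cX$ consists of the functions $\sum_kf^{(k)}(x^{(k)})$. Its Euclidean orthogonal complement $\cI$, the \emph{interaction space}, consists of the signed measures whose $K$ marginals vanish. Thus $h\perp\cA$ in $L^2(P)$ exactly when $hP\in\cI$. A \emph{swap} is a vector
\[
\Delta=(\mathbf 1_a-\mathbf 1_{a'})\otimes(\mathbf 1_b-\mathbf 1_{b'})\in\cI,
\]
where $a\ne a'$ lie in some $\cX^{(k)}$ and $b\ne b'$ lie in $\prod_{l\ne k}\cX^{(l)}$. If a function is orthogonal to all swaps, its increments in each component do not depend on the other components, so it is additive. Hence swaps span $\cI$, and we fix a basis of swaps $\Delta_1,\dots,\Delta_d$.

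\subsection{Complex Hypercontractivity and Bernoulli Factories}
On the cube $\{\pm1\}^J$ with the uniform measure, let $\mathsf T_zf(\omega)=\E_{\omega'}[f(\omega')\prod_{j\in J}(1+z\omega_j\omega_j')]$. Beckner's inequality \cite{Bec} (see also \cite[Theorem 2.2]{CLWW}) states that, for real $0<|t|\le1$, $p=1+t^2$ and $p'=p/(p-1)$,
\begin{equation}\label{eq:beckner}
\|\mathsf T_{\ii t}f\|_{p'}\le\|f\|_p .
\end{equation}

A \emph{$q$-coin} is a bit that equals one with probability $q$. Huber's theorem \cite[Theorem 1]{Hub} gives, for each $\delta\in(0,1)$, an algorithm with the following property. For every unknown $q$ with $2q\le1-\delta$, it turns i.i.d.\ $q$-coins into an exact $2q$-coin, using at most $19/\delta$ of them in expectation.

We use Wald's identity without comment to bound the expected cost of repeated independent trials.

\section{Geometry of Protocols Along the Interaction Space}
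In this section, we first bound the variation of a rectangle's probability when the marginals are held fixed. We then derive envelopes that hold for all transcripts together.

\subsection{Probabilities of Rectangles}
For a nonempty rectangle $R$, define the polynomial $p_R(z)=\sum_{(x_1,\dots,x_N)\in R}\prod_{i=1}^Nz(x_i)$ on $\mathbb C^\cX$. For a positive distribution $Q$, put $\ell_R(Q)=-\ln p_R(Q)\ge0$.

\begin{lemma}\label{lem:rect}
For $Q\in\cP_\rho$, a swap $\Delta$ and real $|t|\le\rho$,
\begin{equation}\label{eq:ridge}
|p_R(Q+\ii t\Delta)|\le p_R(Q)\exp\bigl(t^2\ell_R(Q)/\rho^2\bigr).
\end{equation}
Consequently, the second derivative in the direction $\Delta$ satisfies
\begin{equation}\label{eq:second}
\partial_\Delta^2\ell_R(Q)\le2\rho^{-2}\ell_R(Q).
\end{equation}
\end{lemma}
\begin{proof}
Label $a,a'$ by $\omega=\pm1$ and $b,b'$ by $\omega'=\pm1$, and let $z=\ii t/\rho$. Then $Q+\ii t\Delta$ is the sum of the measure $\rho(1+z\omega\omega')$ on these four points and a nonnegative remainder of mass $1-4\rho$ that does not depend on $t$.

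Expand the $N$-fold product accordingly. That is, put each index in a set $J$ independently with probability $4\rho$, and draw the samples outside $J$ from the normalized remainder. Given these choices, the constraint of node $k$ involves only the labels $\omega_j$, and the other constraints involve only the labels $\omega_j'$. So $R$ restricts to a product $A\times A'$ of subsets of $\{\pm1\}^J$, with densities $\alpha,\alpha'$ say, and
\[
p_R(Q+\ii t\Delta)=\E\langle\mathbf 1_A,\mathsf T_z\mathbf 1_{A'}\rangle,\qquad p_R(Q)=\E[\alpha\alpha'].
\]
With $p=1+t^2/\rho^2$, H\"older's inequality, \eqref{eq:beckner} and Jensen's inequality give
\[
|p_R(Q+\ii t\Delta)|\le\E[(\alpha\alpha')^{1/p}]\le p_R(Q)^{1/p}.
\]
This implies \eqref{eq:ridge}, since $1-1/p\le t^2/\rho^2$. Finally, $f(t)=\ln p_R(Q+t\Delta)$ has real Taylor coefficients, so $\operatorname{Re}f(\ii t)=f(0)-t^2f''(0)/2+O(t^4)$. Letting $t\to0$ gives \eqref{eq:second}.
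\end{proof}

For a function $h$ with $P$-mean zero, write $h=h_{\mathsf A}+h_{\mathsf I}$, where $h_{\mathsf A}$ is the projection of $h$ onto $\cA$ in $L^2(P)$. Let $J_M(h)$ be the Fisher information of $M$ at $t=0$ in the model $P(1+th)$.

\begin{proposition}\label{prop:fisher}
Every $B$-bit protocol satisfies, with norms in $L^2(P)$,
\begin{equation}\label{eq:fisher}
J_M(h)\le J_{(M,U)}(h)\le N\|h_{\mathsf A}\|^2+CL\|h_{\mathsf I}\|^2 .
\end{equation}
If $P,P'\in\cP_\eta$ have the same marginals, the two laws of $(M,U)$ are within total variation $C\sqrt L\,|P-P'|$.
\end{proposition}
\begin{proof}
Revealing all the randomness can only increase the information, so we fix it. Then $(M,U)$ defines a partition $\cR$ into rectangles with $\ln|\cR|\le CL$. For a swap $\Delta$, the identity $\sum_R\partial_\Delta^2p_R=0$ and \eqref{eq:second} give
\[
\sum_R\frac{(\partial_\Delta p_R)^2}{p_R}=\sum_Rp_R\,\partial_\Delta^2\ell_R\le2\eta^{-2}\ln|\cR| .
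\]
The square root of the left side is a seminorm in $\Delta$. Hence the left side is at most $CL|\Delta|^2$ for every $\Delta\in\cI$, and in particular for $\Delta=h_{\mathsf I}P$.

The score of $(M,U)$ is $\sum_ih_{\mathsf A}(X_i)+\E[\sum_ih_{\mathsf I}(X_i)\mid M,U]$, because the first sum is a function of $U$. The two terms are orthogonal since $h_{\mathsf A}\perp h_{\mathsf I}$, which proves \eqref{eq:fisher}. For the last claim, Cauchy--Schwarz gives $\sum_R|\partial_\Delta p_R|\le C\sqrt L|\Delta|$, and we integrate from $P$ to $P'$.
\end{proof}

The statistic $(U,X_1,\dots,X_m)$ has information at least $m\|h\|^2+(N-m)\|h_{\mathsf A}\|^2$. So for $C\ln N\le B\le N$, the largest Fisher information of a $B$-bit protocol is $N\|h_{\mathsf A}\|^2+\Theta(B)\|h_{\mathsf I}\|^2$.

\subsection{Interaction Coordinates}\label{sec:coord}
For positive marginals $\mu=(\mu^{(1)},\dots,\mu^{(K)})$ and $\theta\in\R^d$, put
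\[
Q_\theta=\mu^{(1)}\otimes\cdots\otimes\mu^{(K)}+\sum_{j=1}^d\theta_j\Delta_j .
\]
For a positive vector $z\in\R^\cX$, the strictly convex function $\sum_xQ_\theta(x)\ln(Q_\theta(x)/z(x))$ has a unique minimizer $\vartheta_\mu(z)$ on $\{Q_\theta\ge0\}$. This is the I-projection of \cite{Csi}. The minimizer is interior, because the inward derivative at the boundary is $-\infty$. It is therefore characterized by $\ln(Q_\theta/z)\in\cA$, and it is smooth in $(\mu,z)$ by the implicit function theorem.

Call $\mu$ \emph{regular} if all its entries are at least $\eta$, and fix such a $\mu$. Let $\chi:\R\to[\eta/2,2]$ be smooth, equal to the identity on $[\eta,1]$, and constant near $\pm\infty$. Applying $\chi$ entrywise, define
\[
\sigma(z)=\vartheta_\mu(\chi(z)),\qquad z\in\R^\cX .
\]
The regular $\mu$ form a compact set. Hence the derivatives of $\sigma$ up to order four are bounded by $C$, and $Q_{\sigma(z)}\in\cP_{2\rho}$ for a constant $\rho>0$, which we now fix. With $r=\rho/(4d)$, put
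\[
\Theta_0=\{\theta:Q_\theta\in\cP_{2\rho}\},\qquad\Theta_j=\Theta_0+[-jr,jr]^d\quad(1\le j\le4).
\]
These sets are convex and compact, with diameter at most $C$, and $Q_\theta\in\cP_\rho$ on $\Theta_4$.

We claim that every nonempty rectangle satisfies
\begin{equation}\label{eq:harnack}
\max_{\Theta_3}\ell_R(Q_\theta)\le C\min_{\Theta_3}\ell_R(Q_\theta).
\end{equation}
Indeed, let $\theta\in\Theta_3$, $f(t)=\ell_R(Q_{\theta+te_j})$ and $\kappa=\sqrt2/\rho$. By \eqref{eq:second}, $f''\le\kappa^2f$ on $[-r,r]$, so variation of constants gives
\[
0\le f(\pm r)\le f(0)\cosh(\kappa r)\pm f'(0)\sinh(\kappa r)/\kappa .
\]
Thus $|f'(0)|\le Cf(0)$, and Gr\"onwall's inequality along segments proves \eqref{eq:harnack}.

\subsection{Gaussian Envelopes}
\begin{definition}
Let $\Lambda\ge1$. A finite family $(w_R)$ of real polynomials on $\R^d$ is \emph{$\Lambda$-tame} if, for all $\theta\in\Theta_3$, $j\le d$ and real $|t|\le r$,
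\begin{equation}\label{eq:tame}
w_R(\theta)\ge e^{-\Lambda},\qquad\sum_Rw_R(\theta)\le1,\qquad|w_R(\theta+\ii te_j)|\le w_R(\theta)e^{\Lambda t^2}.
\end{equation}
\end{definition}

The following lemma is proved in Appendix~\ref{app:env}.

\begin{lemma}\label{lem:env}
Let $(w_R)$ be $\Lambda$-tame and $\xi\in\Theta_0$. There are $W_R>0$ and $\gamma_R\in(0,1]$, continuous in $\xi$, such that $\sum_RW_R\le C_0$ and, for all $\theta\in\Theta_0$ and all multi-indices of order $0\le|\alpha|\le4$,
\begin{align}
w_R(\theta)&\ge\gamma_R^2W_R\,e^{-C\Lambda|\theta-\xi|^2},\label{eq:lower}\\
|\partial^\alpha w_R(\theta)|&\le C\Lambda^{|\alpha|/2}\gamma_RW_R\,e^{C\Lambda|\theta-\xi|^2}.\label{eq:upper}
\end{align}
\end{lemma}

The two bounds differ by a factor $\gamma_R$, which may be exponentially small in $\Lambda$. This will do no harm. The decoder will propose $R$ with probability proportional to $\gamma_RW_R$ and test it at a cost proportional to $1/\gamma_R$, so the factor cancels.

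\section{Exact Simulation with the Universal Encoder}
This section first builds a sampler for tame families. It then proves the main theorem and derives its consequences for universal feature design.

\subsection{Sampling from a Tame Family}
All procedures below read fresh samples from $P$ and do not know $P$. The \emph{cost} of a procedure is the expected number of samples it reads. We regard $P$ as a point of $\R^n$. The next two lemmas are proved in Appendix~\ref{app:coin}.

\begin{lemma}\label{lem:gauss}
For $0<v\le1$, a vector $G_v\sim\mathcal N(P,vI_n)$ can be generated exactly at cost at most $C/v$.
\end{lemma}

We will use the Gaussian integral
\begin{equation}\label{eq:mgf}
\E\,e^{\beta|G_v-g|^2}=(1-2\beta v)^{-n/2}\exp\Bigl(\frac{\beta|P-g|^2}{1-2\beta v}\Bigr),\qquad2\beta v<1 .
\end{equation}

\begin{lemma}\label{lem:coin}
Let $\lambda\ge1$, $\gamma\in(0,1]$ and $g\in\R^n$. Suppose that a smooth function $F$ on $\R^n$ satisfies
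\[
F(z)\ge\gamma e^{-3\lambda|z-g|^2},\qquad|\partial^\alpha F(z)|\le\lambda^{|\alpha|/2}\quad(0\le|\alpha|\le4)
\]
for all $z$. Then an exact $(F(P)/n^2)$-coin can be generated at cost at most $C\lambda\gamma^{-1}e^{6\lambda|P-g|^2}$.
\end{lemma}

\begin{proposition}\label{prop:trial}
There is a constant $c_0>0$ with the following property. For every $\Lambda$-tame family, some procedure of cost at most $C\Lambda$ returns each $R$ with probability exactly $c_0w_R(\sigma(P))$, and otherwise reports failure.
\end{proposition}
\begin{proof}
Since $\sigma$ is Lipschitz, we can choose $\lambda=C_1\Lambda$, with $C_1\ge1$, so that $C\Lambda|\sigma(z)-\sigma(g)|^2\le\lambda|z-g|^2$ for the constant in the exponents of Lemma~\ref{lem:env}. Draw $g=G_{1/(24\lambda)}$ and apply that lemma with $\xi=\sigma(g)$. Define
\[
F_R(z)=\frac{w_R(\sigma(z))}{C_2\gamma_RW_R}\,e^{-2\lambda|z-g|^2}.
\]
By \eqref{eq:upper} and the chain and product rules, for $|\alpha|\le4$,
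\[
|\partial^\alpha F_R(z)|\le\frac C{C_2}\lambda^{|\alpha|/2}(1+\lambda|z-g|^2)^2e^{-\lambda|z-g|^2}\le\lambda^{|\alpha|/2}
\]
once the constant $C_2\ge1$ is large enough. By \eqref{eq:lower}, $F_R(z)\ge(\gamma_R/C_2)e^{-3\lambda|z-g|^2}$. So Lemma~\ref{lem:coin} applies to $F_R$.

Propose $R$ with probability $\gamma_RW_R/C_0$, and fail with the remaining probability. Return the proposal if an $(F_R(P)/n^2)$-coin equals one, and fail otherwise. By \eqref{eq:mgf}, $R$ is returned with probability
\[
\frac{w_R(\sigma(P))}{C_0C_2n^2}\,\E\,e^{-2\lambda|P-g|^2}=\frac{(7/6)^{-n/2}}{C_0C_2n^2}\,w_R(\sigma(P)).
\]
Again by \eqref{eq:mgf}, the cost is at most
\[
C\lambda+\E\Bigl[\sum_R\frac{\gamma_RW_R}{C_0}\cdot\frac{C\lambda}{\gamma_R}\,e^{6\lambda|P-g|^2}\Bigr]\le C\lambda(1+2^{n/2})\le C\Lambda .\qedhere
\]
\end{proof}

\subsection{Simulating an Arbitrary Protocol}
We need two elementary facts about histograms, proved in Appendix~\ref{app:hist}. Let $d_0=\sum_k(|\cX^{(k)}|-1)$.

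\begin{lemma}\label{lem:hist}
Let $\mu$ be a possible value of $U$.
\begin{enumerate}
\item[(a)] If $Q\in\cP_\rho$ has marginals $\mu$, then $cN^{-d_0/2}\le p_{\cT_\mu}(Q)\le CN^{-d_0/2}$.
\item[(b)] A block with law $P^N(\cdot\mid\cT_\mu)$ can be generated exactly at cost at most $N^C$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
For every $B$-bit protocol on $N$ samples, there is a randomized decoder for the universal encoder whose output $\widetilde M$ satisfies, for all $P\in\cP_\eta$,
\[
(U,\widetilde M)\overset{d}{=}(U,M)\qquad\text{and}\qquad\E[\nu]\le C(B+\ln N).
\]
If the marginals of $P$ are known, the histograms are not needed, and $\widetilde M\overset d=M$ can be achieved with $\E[\nu]\le CB$ for every $N$.
\end{theorem}
\begin{proof}
The decoder draws all the randomness of the protocol itself, so we may assume that the protocol is deterministic. Given $U=\mu$, let $\cR$ consist of the nonempty intersections of its rectangles with $\cT_\mu$. These are again rectangles, and $|\cR|\le2^B$. The task is to draw $R\in\cR$ with probability $P^N(R\mid\cT_\mu)$.

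If $\mu$ is not regular, the decoder runs the protocol on a block supplied by Lemma~\ref{lem:hist}(b). Every marginal probability of $P$ is at least $2\eta$, so by Hoeffding's inequality this case has probability at most $Ce^{-2\eta^2N}$. It contributes at most $C$ to $\E[\nu]$.

Now let $\mu$ be regular, and use the coordinates of Section~\ref{sec:coord}. Define
\[
u_R(\theta)=\frac{p_R(Q_\theta)}{\max_{\theta'\in\Theta_3}p_{\cT_\mu}(Q_{\theta'})},\qquad R\in\cR .
\]
By Lemma~\ref{lem:hist}(a), $c\le\sum_Ru_R\le1$ on $\Theta_3$. Since $\ln(Q_{\sigma(P)}/P)$ is additive, the ratio $Q_{\sigma(P)}^N/P^N$ is constant on $\cT_\mu$. Hence
\begin{equation}\label{eq:target}
P^N(R\mid\cT_\mu)=\frac{u_R(\sigma(P))}{\sum_{R'}u_{R'}(\sigma(P))}.
\end{equation}

Next we sort the rectangles by their probability. For $j\ge0$, let $\cR_j$ contain those with
\[
jC_3L\le\min_{\Theta_3}\ell_R(Q_\theta)<(j+1)C_3L .
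\]
If $C_3$ is large enough, then for $j\ge1$ and $\theta\in\Theta_3$,
\[
\sum_{R\in\cR_j}u_R(\theta)\le C\,2^BN^{d_0/2}e^{-jC_3L}\le2^{-j}.
\]
The bound $2^{-j}$ also holds for $j=0$. By \eqref{eq:harnack}, every $R\in\cR_j$ has $\ell_R(Q_\theta)\le C(j+1)L$ throughout $\Theta_3$. Together with $u_R(\theta)\ge p_R(Q_\theta)$ and \eqref{eq:ridge}, this shows that $(2^ju_R)_{R\in\cR_j}$ is $C(j+1)L$-tame.

In one round, the decoder picks $j$ with probability $2^{-j-1}$ and applies Proposition~\ref{prop:trial} to this family; an empty family counts as failure. A round costs at most $\sum_j2^{-j-1}C(j+1)L\le CL$. It returns each $R\in\cR$ with probability exactly $\frac{c_0}2u_R(\sigma(P))$, so it succeeds with probability at least $c$. Repeating until the first success gives the law \eqref{eq:target} at cost at most $CL$.

If the marginals are known, take $\mu$ to be these marginals, so that $Q_{\sigma(P)}=P$. Use the protocol's own rectangles and $u_R(\theta)=p_R(Q_\theta)$. Then $\sum_Ru_R=1$ and the factor $N^{d_0/2}$ is absent, so the same argument applies with $B$ in place of $L$.
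\end{proof}

\subsection{Universality and Optimality of the Encoder}
\begin{corollary}\label{cor:tasks}
Let $(Y,S)$ have any joint law, and suppose that $P_{X|S=s,Y=y}\in\cP_\eta$ for all $s,y$. For every $B$-bit protocol, the center node can generate $\widetilde M$ with $(Y,S,\widetilde M)\overset d=(Y,S,M)$ from $S$ and an expected number of at most $C(B+\ln N)$ bits of the universal encoder. In particular, it attains the risk of that protocol for every task $\psi(Y)$ and every loss.
\end{corollary}
\begin{proof}
Given $S=s$, apply Theorem~\ref{thm:main} to the protocol used for $s$. The decoder does not depend on $y$.
\end{proof}

The stop signal and the additional samples can both be removed, at the price of an error that vanishes when $L\ll m\ll N$.

\begin{corollary}\label{cor:fixed}
For $1\le m\le N/2$, the transcript of every $B$-bit protocol can be generated from the fixed-length message $(U,X_1,\dots,X_m)$ within total variation $CL/m+\sqrt{nm/N}$, for all $P\in\cP_\eta$.
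\end{corollary}
\begin{proof}
By Markov's inequality, cutting off the decoder after $m$ samples causes an error of at most $CL/m$. It remains to replace these samples by $X_1,\dots,X_m$. Let $\hat P_j$ be the joint empirical distribution of $X_j,\dots,X_N$. The chain rule and data processing give
\[
I(U;X_1,\dots,X_m)\le\sum_{j=1}^mI(\hat P_j;X_j)\le\sum_{j=1}^m\E\,\chi^2(\hat P_j\|P)=\sum_{j=1}^m\frac{n-1}{N-j+1}\le\frac{2nm}N .
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proposition}
If $\eta<1/n$ and $C\ln N\le B\le N$, there is a $B$-bit protocol for which every exact decoder has $\sup_{P\in\cP_\eta}\E[\nu]\ge cB$.
\end{proposition}
\begin{proof}
Take the protocol that sends $\Theta(B)$ complete samples. Let $P$ be uniform and $P'=P+c\Delta_1/\sqrt B\in\cP_\eta$. By the central limit theorem, the two laws of $M$ are at total variation at least $c$. Now change the decoder's input from $P$ to $P'$ in two steps. Changing the streamed samples incurs a relative entropy of $\E_P[\nu]D(P\|P')\le C\E_P[\nu]/B$. Changing $U$ incurs a total variation of at most $C\sqrt{(\ln N)/B}$, by Proposition~\ref{prop:fisher} for a trivial protocol. Hence $c\le C\sqrt{\E_P[\nu]/B}+C\sqrt{(\ln N)/B}$.
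\end{proof}

\textit{Remark:} The constant in Theorem~\ref{thm:main} must depend on $\eta$. Let two nodes see uniform bits that differ with probability $k/N$ or $2k/N$, where $k$ is a large constant and $N\to\infty$. Parities over $O(1)$ public random subsets of density $1/k$ give transcript laws at total variation above $0.9$. In the limit, the histograms are informative only through the difference of two Poisson counts. For large $k$, its two laws are at a distance close to $\TV(\mathcal N(0,1),\mathcal N(0,2))<0.2$. Moreover, $o(N)$ further samples contain no disagreement with high probability. So $\Omega(N)$ samples are needed.

\subsection{Optimality of the H-Score Features Among All Protocols}
We recall the construction of \cite{YTH}. Write $P_{X|S=s,Y=y}=P_X(1+\mathfrak i(\cdot,s,y))$. The projection of $\mathfrak i(\cdot,s,y)$ onto $\cA$ in $L^2(P_X)$ is $\pi_{\mathsf M}(\cdot,s)+\pi_{\mathsf C}(\cdot,s,y)$, where $\pi_{\mathsf M}$ is its conditional mean given $S=s$. When all modes are kept, the nested H-score yields additive features $\tilde f^*$ and coefficients $\tilde g^*$ with $\pi_{\mathsf C}(x,s,y)=\tilde f^*(x)^{\mathsf T}\tilde g^*(s,y)$. The center node receives $V=\frac1N\sum_{i=1}^N\tilde f^*(X_i)$.

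\begin{theorem}\label{thm:weak}
Suppose that $P_X\in\cP_{2\eta}$ and $\sup|\mathfrak i|\le\epsilon$. For every $B$-bit protocol, the center node can generate $\widetilde M$ from $(V,S)$ alone so that the laws of $(Y,S,\widetilde M)$ and $(Y,S,M)$ are within total variation
\[
C\bigl(\epsilon\sqrt{B+\ln N}+\epsilon^2\sqrt N\bigr).
\]
\end{theorem}
\begin{proof}
We may assume $\epsilon\le c$. Fix $(s,y)$ and put $\phi=\pi_{\mathsf M}(\cdot,s)+\pi_{\mathsf C}(\cdot,s,y)$. This function has $P_X$-mean zero and is bounded by $C\epsilon$. Define $P'=P_X(1+\phi)\in\cP_\eta$ and $P''\propto P_Xe^\phi$.

The distribution $P'$ has the same marginals as $P_{X|S=s,Y=y}$ and lies within $C\epsilon$ of it. By Proposition~\ref{prop:fisher}, passing to $P'$ moves the law of $(M,U)$ by at most $C\epsilon\sqrt L$. Since $|P'-P''|\le C\epsilon^2$, we have $D(P'\|P'')\le C\epsilon^4$. By Pinsker's inequality, passing on to $P''$ moves the law by at most $C\epsilon^2\sqrt N$. As $V$ is a function of $U$, both bounds apply to $(M,V)$.

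Under $P''$, the probability of a block is proportional to
\[
\exp\bigl(NV^{\mathsf T}\tilde g^*(s,y)\bigr)\prod_{i=1}^NP_X(x_i)e^{\pi_{\mathsf M}(x_i,s)} .
\]
The conditional law of the block given $V$ therefore depends on $s$ but not on $y$. The center node draws a block from this law and runs the protocol on it. This is exact under $P''$, and the triangle inequality gives the claim.
\end{proof}

Thus, if $N=o(\epsilon^{-4})$ and $B=o(\epsilon^{-2})$, no protocol improves on $(V,S)$ by more than $o(1)$ under a bounded loss. The range includes $N\asymp\epsilon^{-2}$, where the block carries a constant amount of information, and there it covers every protocol with $o(N)$ bits. The condition on $B$ is sharp. For two uniform signs with correlation $\epsilon Y$, $Y=\pm1$, and constant $S$, we have $\pi_{\mathsf C}=0$, yet $\epsilon^{-2}$ raw samples predict $Y$ with constant advantage.

\section{Conclusion}
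For finite alphabets and probabilities bounded away from zero, everything that $B$ interactive bits can reveal about an i.i.d.\ source is contained in the local histograms and an expected $O(B+\log N)$ raw samples. One encoder is therefore order-optimal for all models, tasks and side information. Under weak dependence and below the threshold $B\asymp\epsilon^{-2}$, the H-score features can replace it. We have not tracked the dependence of the constant on the alphabets and $\eta$, and we do not claim that the decoder is computationally efficient. It remains open whether $O(B)$ samples suffice when the marginals are unknown and $B\ll\log N$.

\appendices
\section{Proof of Lemma~\ref{lem:env}}\label{app:env}
We drop the index $R$ where possible. Put $\tau=r/\sqrt\Lambda\le r$ and
\[
W=\max_{\theta\in\Theta_2}w(\theta)e^{-\Lambda|\theta-\xi|^2}\le1 .
\]
As in Lemma~\ref{lem:rect}, letting $t\to0$ in \eqref{eq:tame} gives $\partial_j^2\ln w\ge-2\Lambda$ on $\Theta_3$.

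\emph{Total weight.} For $\theta\in\Theta_2$, the function $y\mapsto\ln w(y)+\Lambda|y-\theta|^2$ is convex in each coordinate on the cube $\theta+[-\tau,\tau]^d\subset\Theta_3$. Applying Jensen's inequality in each coordinate, and then to the logarithm, shows that $w(\theta)$ is at most $e^{dr^2}$ times the average of $w$ over the cube. On this cube, $|y-\xi|^2\le2|\theta-\xi|^2+2d\tau^2$. Therefore
\[
W_R\le C\Lambda^{d/2}\int_{\Theta_3}w_R(y)e^{-\Lambda|y-\xi|^2/2}\,dy .
\]
Summing over $R$ and using $\sum_Rw_R\le1$ gives $\sum_RW_R\le C_0$.

\emph{Values.} Let $D(\theta)=\ln W-\ln w(\theta)+\Lambda|\theta-\xi|^2$. On $\Theta_2$ we have $0\le D\le C\Lambda$ and $\partial_j^2D\le4\Lambda$. We use the argument behind Glaeser's inequality \cite{Gla}. For $\theta\in\Theta_1$ and $0<t\le r$, a step of length $t$ along the $j$-th axis in the direction of descent gives
\[
0\le D(\theta)-t|\partial_jD(\theta)|+2\Lambda t^2 .
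\]
Take $t=c\sqrt{D(\theta)/\Lambda}\le r$, or let $t\downarrow0$ if $D(\theta)=0$. This yields $|\partial_jD|\le C\sqrt{\Lambda D}$. Hence $\sqrt D$ is $C\sqrt\Lambda$-Lipschitz on the convex set $\Theta_1$, and there
\[
\tfrac23D(\xi)-C\Lambda|\theta-\xi|^2\le D(\theta)\le\tfrac43D(\xi)+C\Lambda|\theta-\xi|^2 .
\]
With $\gamma=e^{-2D(\xi)/3}$, this proves \eqref{eq:lower} and the case $\alpha=0$ of \eqref{eq:upper} on all of $\Theta_1$. Both $W$ and $\gamma$ are continuous in $\xi$.

\emph{Derivatives.} Fix $\theta\in\Theta_0$ and set $f(y)=w(\theta+\tau y)$. By the bound just proved, $f\le H$ on $[-1,1]^d$, where $H=C\gamma We^{C\Lambda|\theta-\xi|^2}$. For $y\in[-\frac12,\frac12]^d$ and complex $|\zeta|\le\frac12$, \eqref{eq:tame} gives $|f(y+\zeta e_j)|\le e^{r^2}H$. Cauchy's estimate then gives $|\partial_j^kf(y)|\le CH$ for all $j$ and all $k\le d+5$.

To pass to mixed derivatives, fix a smooth function $\varphi$ supported in $[-\frac12,\frac12]^d$ and equal to one near the origin. Integration by parts in the coordinate where $|\omega_j|$ is largest gives
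\[
|\widehat{\varphi f}(\omega)|\le CH(1+|\omega|)^{-d-5}.
\]
By Fourier inversion, $|\partial^\alpha f(0)|\le CH$ for $|\alpha|\le4$. Since $\partial^\alpha w(\theta)=\tau^{-|\alpha|}\partial^\alpha f(0)$, this is \eqref{eq:upper}.

\section{Proofs of Lemmas~\ref{lem:gauss} and~\ref{lem:coin}}\label{app:coin}
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We use Poisson thinning, as in \cite{BR}. Fix $x\in\cX$. Each sample gives a $q$-coin with $q=P(x)$. Propose $t\in\R$ from the density proportional to $e^{-t^2/2+t_+}$, where $t_+=\max(t,0)$, and flip a Poisson$(|t|)$ number of coins. If $t\le0$, accept when all coins are zero. If $t>0$, accept when all coins are one.

In both cases the acceptance probability is $e^{tq-t_+}$, so an accepted proposal has law $\mathcal N(q,1)$. Each proposal costs at most $C$ and is accepted with probability at least $c$. Doing this independently for each $x$ produces $G_1$. To obtain $G_v$, average $\lceil1/v\rceil$ independent copies and add Gaussian noise of variance $v-1/\lceil1/v\rceil$ to each coordinate.
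\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
We first build a bounded unbiased estimator of $F(P)$, by randomized debiasing in the spirit of \cite{RG}. Let $\nabla^2$ denote the Laplacian and $\nabla^4$ its square. The function $f(v)=\E F(G_v)$ satisfies $f'(v)=\frac12\E\nabla^2F(G_v)$ and $f''(v)=\frac14\E\nabla^4F(G_v)$. With $T=1/\lambda$, Taylor's formula gives
\[
F(P)=f(0)=f(T)-Tf'(T)+\int_0^Tvf''(v)\,dv .
\]
Draw $v$ with density $2v/T^2$ on $(0,T)$, and set
\[
\hat F=F(G_T)-\frac T2\nabla^2F(G_T)+\frac{T^2}8\nabla^4F(G_v).
\]
Then $\E\hat F=F(P)$ and $|\hat F|\le1+n/2+n^2/8\le n^2-1$, since $n\ge4$. As $\E[1/v]=2\lambda$, one copy of $\hat F$ costs at most $C\lambda$.

The estimator can be negative, and Huber's algorithm needs a known margin. We supply a random one. Let
\[
Z=\gamma\exp\bigl(-4\lambda|G_{1/(24\lambda)}-g|^2\bigr)\in(0,1].
\]
By \eqref{eq:mgf},
\begin{equation}\label{eq:margin}
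\E Z\le\gamma e^{-3\lambda|P-g|^2}\le F(P),\qquad\E[1/Z]\le C\gamma^{-1}e^{6\lambda|P-g|^2}.
\end{equation}
Draw $Z$ once and keep it. With a fresh $\hat F$ and a fresh copy $Z'$ of $Z$, the variable $H=\hat F-Z'+Z$ lies in $[-n^2,n^2]$. By \eqref{eq:margin}, its conditional mean given $Z$ satisfies
\[
b=F(P)-\E Z+Z\ge Z .
\]
Outputting one with probability $(1-H/n^2)/2$ thus gives a $q$-coin with $2q=1-b/n^2\le1-Z/n^2$. Given $Z$, we can produce i.i.d.\ coins of this kind at cost at most $C\lambda$ each.

Run Huber's algorithm on them with the known margin $\delta=Z/n^2$, and complement its output. Given $Z$, the result is a $(b/n^2)$-coin, obtained at cost at most $C\lambda/Z$. Since $\E b=F(P)$, it is unconditionally an $(F(P)/n^2)$-coin, and \eqref{eq:margin} bounds its cost.
\end{proof}

\section{Proof of Lemma~\ref{lem:hist}}\label{app:hist}
(a) Delete one symbol from each alphabet. The one-hot features of a sample then form a vector in $\{0,1\}^{d_0}$ that equals zero, and equals each unit vector, with probability at least $\rho$. So its covariance satisfies $cI\preceq\Sigma\preceq CI$. The characteristic function $\varphi$ of the centered vector satisfies $|\varphi(\omega)|\le e^{-c|\omega|^2}$ on $[-\pi,\pi]^{d_0}$, and $\ln\varphi(\omega)=-\frac12\omega^{\mathsf T}\Sigma\omega+O(|\omega|^3)$ near zero, uniformly in $Q$. Since $\cT_\mu$ is the event that the sum of the $N$ vectors equals its mean,
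\[
p_{\cT_\mu}(Q)=(2\pi)^{-d_0}\int_{[-\pi,\pi]^{d_0}}\varphi(\omega)^N\,d\omega=\frac{1+o(1)}{(2\pi N)^{d_0/2}\sqrt{\det\Sigma}},
\]
uniformly as $N\to\infty$. For bounded $N$, use $\rho^N\le p_{\cT_\mu}(Q)\le1$.

(b) In one round, draw independent uniform weights $b_k(x)\in[0,1]$ for the symbols $x$ in the support of $\mu^{(k)}$, and set $b_k=0$ elsewhere. Generate $N$ samples from $P_b\propto P\prod_kb_k$ by rejection. After each $b_k$ is rescaled to have maximum one, a sample is accepted with probability at least $\eta$, so the round costs at most $N/\eta$. Stop if the block lies in $\cT_\mu$. Since $P_b^N/P^N$ is constant on $\cT_\mu$, the output has the required law. It remains to show that a round succeeds with probability at least $N^{-C}$.

Let $\cX'$ be the product of the supports of the $\mu^{(k)}$. The I-projection on $\cX'$ gives a distribution $Q=P\prod_ka_k/A$ with marginals $\mu$, where $a_k$ vanishes off the support of $\mu^{(k)}$ and $\max a_k=1$. Then $\eta\le A\le1$. On the support, $1/N\le\mu^{(k)}(x)\le a_k(x)/\eta$. It follows that $Q\ge\eta(\eta/N)^K$ on $\cX'$. It also follows that, with probability at least $N^{-C}$, the weights before rescaling satisfy $(1-1/N)a_k\le b_k\le a_k$ for all $k$. In that case $P_b\ge(1-1/N)^KQ$, so $P_b^N(\cT_\mu)\ge4^{-K}Q^N(\cT_\mu)$.

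Finally, let $N_x=\lfloor NQ(x)\rfloor$ and $N'=\sum_xN_x\ge N-n$. Since $Q(x)\ge N_x/N$, the standard bound for type classes shows that the first $N'$ samples from $Q$ have counts $(N_x)$ with probability at least
\[
(N'/N)^{N'}(N+1)^{-n}\ge e^{-n}(N+1)^{-n}.
\]
Each node then lacks exactly $N-N'\le n$ symbols, all in its support. The remaining samples supply them with probability at least $(\min_{\cX'}Q)^n$. Hence $Q^N(\cT_\mu)\ge N^{-C}$.

\begin{thebibliography}{99}
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, 1986.
\bibitem{HA} T. S. Han and S. Amari, ``Statistical inference under multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, 1998.
\bibitem{XH} X. Xu and S.-L. Huang, ``An information theoretic framework for distributed learning algorithms,'' in \emph{Proc. IEEE ISIT}, 2021.
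\bibitem{YTH} X. Yuan, D. Tang, and S.-L. Huang, ``Universal distributed feature extraction complementary to side information via H-score,'' arXiv:2610.16707, 2026.
\bibitem{AH} S. Amari and T. S. Han, ``Statistical inference under multiterminal rate restrictions: A differential geometric approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, 1989.
\bibitem{SP} H. M. H. Shalaby and A. Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.
\bibitem{Wat} S. Watanabe, ``Neyman--Pearson test for zero-rate multiterminal hypothesis testing,'' arXiv:1611.08175, 2016.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{GSTW} U. Girish, M. Sinha, A. Tal, and K. Wu, ``Fourier growth of communication protocols for XOR functions,'' arXiv:2307.13926, 2023.
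\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' arXiv:1703.07666, 2017.
\bibitem{ACT} J. Acharya, C. L. Canonne, and H. Tyagi, ``Distributed simulation and distributed inference,'' arXiv:1804.06952, 2018.
\bibitem{Hu} L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty, ``Communication complexity of universal features,'' arXiv:2610.27402, 2026.
\bibitem{Bec} W. Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, 1975.
\bibitem{CLWW} F. Chang, Z. Li, G. Wang, and M. Wang, ``Fourier level inequalities on the discrete cube via complex hypercontractivity and Riesz transforms,'' arXiv:2611.08289, 2026.
\bibitem{Hub} M. Huber, ``Nearly optimal Bernoulli factories for linear functions,'' \emph{Combin. Probab. Comput.}, vol.~25, 2016; arXiv:1308.1562.
\bibitem{KO} M. S. Keane and G. L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol.~4, 1994.
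\bibitem{NP} \c S. Nacu and Y. Peres, ``Fast simulation of new coins from old,'' \emph{Ann. Appl. Probab.}, vol.~15, 2005.
\bibitem{Csi} I. Csisz\'ar, ``I-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, 1975.
\bibitem{Gla} G. Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol.~13, 1963.
\bibitem{BR} A. Beskos and G. O. Roberts, ``Exact simulation of diffusions,'' \emph{Ann. Appl. Probab.}, vol.~15, 2005.
\bibitem{RG} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol.~63, 2015.
\end{thebibliography}
\end{document}
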